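# Chains of optimal bases in the space of linear programs: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central paths of all strictly feasible linear programs with $n$ variables and $m$ equations are the paths of one differential equation on the Grassmann manifold. Its equilibria form clusters, whose stable manifolds make up the basis partition. We determine how the clusters are joined. Apart from the two source clusters, a single inequality decides whether a path leads from one cluster to another. Clusters can lie on cycles, but individual equilibria cannot. We find exactly how many equilibria of each type a chain of connecting paths can contain. The longest chain has $\binom nm^{1/2}$ members, up to a polynomial factor. A square-root upper bound also holds for each single program: from a well-centered start, the interior point method of Allamigeon, Dadush, Loho, Natura and Végh ends within $O\big(n^{3.5}\log n\,\binom nm^{1/2}\big)$ iterations. This lowers the exponential factor in their bound from $2^n$ to $2^{n/2}$, which matches the known lower bound for path following.

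**Keywords:** Linear programming, Basis partition, Grassmann manifold, Central path, Heteroclinic chain, Straight line complexity.

**AMS subject classification:** 90C05, 90C51, 37C29.

## 1 Introduction

The *optimal basis* of a linear program is the support of the primal part of a strictly complementary solution. Grouping the strictly feasible programs of a given size by their optimal bases gives the *basis partition*. Zhao [13, 14] proposed to study this partition through a differential equation $M'=h(M)$ on the Grassmann manifold, which goes back to [10]. Its paths are the central paths with the scaling of the variables removed. Every path runs from an equilibrium to an equilibrium. The equilibria form connected *clusters*, and the parts of the basis partition are unions of stable manifolds of clusters.

The information in [13, 14] is mainly local. It consists of the eigenvalues and eigenvectors at the equilibria and the dimensions of the stable manifolds. The relative location of these manifolds is left open at the end of [14]. We study this question in its dynamical form: which equilibria are joined by paths, and how long can a sequence of such paths be? If a path leads from $M_-$ to $M_+$, then $M_-$ lies in the closure of the stable manifold of $M_+$.

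The question also concerns algorithms, because a path-following method does most of its work where the central path turns. Exponentially many turns were first exhibited in [2]. In [4] there are programs with $n=2m$ on which following the central path by line segments takes $\Omega(2^{n/2})$ iterations. In the other direction, the method of [3] needs at most $2^nn^{O(1)}$ iterations on every program. That bound comes from counting vertices, and McMullen's theorem [9] would only lower its base to about $1.62$.

We prove three results.

(i) We determine all pairs of clusters, other than the two sources, that are joined by a path. For $2\le m\le n-2$ the resulting graph has cycles, so the equation is not a gradient flow.

(ii) We determine exactly how many equilibria of a given type can occur in a chain of connecting paths. It follows that no equilibrium lies on a cycle, and that the longest chain has $\binom nm^{1/2}$ members up to a polynomial factor, for all $m$ and $n$.

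(iii) We bound the straight line complexity of every strictly feasible program by $n^{O(1)}\binom nm^{1/2}$. Together with [3] and [4], this shows that the worst case of path following, as a function of $n$, is $2^{n/2}$ up to a polynomial factor.

The square root has the same origin in (ii) and (iii). Progress along the path is recorded once on the large primal variables and once on the large dual variables, and these two sets of indices are disjoint.

Lexicographic potentials similar to the one in Section 5 were used for energy games in [6, 8]. The last step of Section 6 is the random set argument behind Tuza's inequality [11], applied to a factorization of a slack matrix in the manner of [12]. Result (iii) concerns methods that follow the central path. For a recently announced strongly polynomial algorithm, see [15].

Section 2 recalls the differential equation, and Section 3 describes the two ends of a path by polytopes. Sections 4, 5 and 6 prove (i), (ii) and (iii).

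We assume $1\le m\le n-1$ throughout. We write $[n]=\{1,\dots,n\}$, $k_+=\max\{k,0\}$ and $\lfloor x\rceil=\operatorname{diag}(x)$, and $\mathbf 1$ is a vector of ones. For $B\subset[n]$, we identify $R^B$ with a coordinate subspace of $R^n$. Its nonnegative orthant is $R^B_+$, and $\pi_B$ is the projection onto it.

## 2 Preliminaries

Consider the program $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in R^{m\times n}$ has full row rank. Let $L$ be the row space of $A$, let $W=L^\perp$, and put
$$\mathcal X=\{x:Ax=b\},\qquad \mathcal S=c+L .$$

**Definition 2.1** *An* **instance** *is such a pair $(\mathcal X,\mathcal S)$ in which both affine spaces contain a positive vector. Its* **optimal basis** *is the set $B$, with complement $N$, for which there are nonnegative $x^*\in\mathcal X$ and $s^*\in\mathcal S$ with supports $B$ and $N$.*

The optimal basis exists and is unique [7]. The primal and dual optimal faces are $\mathcal X\cap R^B_+$ and $\mathcal S\cap R^N_+$, and both are bounded. There is also a unique partition $[n]=P\cup Q$ such that $L$ contains a nonnegative vector with support $P$ and $W$ contains one with support $Q$ [7]. We call $(P,Q)$ the *recession partition*.

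Let $G(n,m)$ be the manifold of orthogonal projection matrices of order $n$ and rank $m$. The *center* of an instance is the unique positive pair $(x,s)\in\mathcal X\times\mathcal S$ with $x_is_i=1$ for all $i$. Let $\Gamma(\mathcal X,\mathcal S)\in G(n,m)$ be the projection onto $\lfloor x\rceil L$. The map $\Gamma$ is continuous and surjective [13]. For a positive diagonal matrix $D$ it satisfies
$$\Gamma(D\mathcal X,D^{-1}\mathcal S)=\Gamma(\mathcal X,\mathcal S).\tag{2.1}$$

Let $\phi_t$ be the flow of
$$M'=h(M):=M\lfloor M\mathbf 1\rceil+\lfloor M\mathbf 1\rceil M-2M\lfloor M\mathbf 1\rceil M .$$
By [14, Lemma 3.1],
$$\phi_t(\Gamma(\mathcal X,\mathcal S))=\Gamma(\mathcal X,e^t\mathcal S).\tag{2.2}$$
We call this the path of the instance. Exchanging $\mathcal X$ and $\mathcal S$ replaces the path $M(t)$ by $I-M(t)$ [14, Lemma 3.6]. Arguments "by symmetry" refer to this exchange.

The equilibria are the points of the clusters
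$$G_c(B,m_B)=\left\{\begin{pmatrix}M_B&0\\0&M_N\end{pmatrix}\in G(n,m):\ M_B\mathbf 1=\mathbf 1,\ M_N\mathbf 1=0,\ \operatorname{rank}M_B=m_B\right\},$$
see [13] and [14, Section 4]. Each cluster is a product of two Grassmann manifolds, so it is connected.

**Definition 2.2** *The* **type** *of an equilibrium, or of its cluster, is the pair $(\alpha,\beta)=(\dim\ker M_B,\ \operatorname{rank}M_N)$. The equilibrium is* **proper** *if neither $B$ nor $N$ is empty.*

We have
$$|B|=m+\alpha-\beta,\qquad |N|=n-m-\alpha+\beta .\tag{2.3}$$
The proper types are the pairs with $0\le\alpha\le n-m-1$ and $0\le\beta\le m-1$. The type $(0,0)$ belongs to the stable equilibria. The two improper clusters are the full-dimensional sources of [14, Section 6], and no nonconstant path ends in them.

**Definition 2.3** *A* **chain** *is a sequence $M_1,\dots,M_K$ of proper equilibria such that, for each $k<K$, some nonconstant path tends to $M_k$ as $t\to-\infty$ and to $M_{k+1}$ as $t\to+\infty$.*

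## 3 The two ends of a path

A *standard polytope on $B$* is a bounded set $F$ that is the intersection of an affine space with $R^B_+$ and contains a point whose coordinates in $B$ are all positive. Let $T_F\subset R^B$ be the direction space of $\operatorname{aff}F$, and let $T_F^\perp$ be its orthogonal complement in $R^B$. Since $F$ is bounded, $T_F^\perp$ contains a positive vector.

For standard polytopes $F$ on $B$ and $H$ on $N=[n]\setminus B$ with $|B|-\dim F+\dim H=m$, define the instance
$$I(F,H)=\big(\operatorname{aff}F\times T_H^\perp,\ \ T_F^\perp\times\operatorname{aff}H\big),$$
and let $E(F,H)=\Gamma(I(F,H))$.

**Lemma 3.1** *$E(F,H)$ is an equilibrium with basis $B$ and type $(\dim F,\dim H)$. It determines $F$ and $H$ up to a positive scaling of the coordinates. Every equilibrium has this form.*

**Proof.** Let $(x,s)$ be the center of $I(F,H)$. The matrix $E(F,H)$ is block diagonal. Its block $M_B$ projects onto $\lfloor x_B\rceil T_F^\perp$, which contains $\lfloor x_B\rceil s_B=\mathbf 1$. Its block $M_N$ projects onto $\lfloor x_N\rceil T_H$, which is orthogonal to $\mathbf 1$. This proves the first statement. Moreover,
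$$\lfloor x_B\rceil^{-1}F=(\mathbf 1+\ker M_B)\cap R^B_+,\qquad \lfloor s_N\rceil^{-1}H=(\mathbf 1+\operatorname{range}M_N)\cap R^N_+ .$$
For an arbitrary equilibrium, the two right-hand sides are standard polytopes. Their instance has center $(\mathbf 1,\mathbf 1)$ and is mapped by $\Gamma$ to that equilibrium. □

The next lemma restates known facts on the limits of central paths [1, 13]. We include the short proof.

**Lemma 3.2** *Let an instance have recession partition $(P,Q)$ and optimal basis $B$. Its path leads from $E(F_-,H_-)$ to $E(F_+,H_+)$, where*
$$F_-=\pi_P\mathcal X\cap R^P_+,\quad H_-=\pi_Q\mathcal S\cap R^Q_+,\qquad F_+=\mathcal X\cap R^B_+,\quad H_+=\mathcal S\cap R^N_+ .$$
*In particular $\pi_PF_+\subset F_-$. If $B=P$ and $\dim F_+=\dim F_-$, the path is constant.*

**Proof.** The space $T_{F_-}^\perp=L\cap R^P$ contains a vector that is positive on $P$, so $F_-$ is a standard polytope. By symmetry, so is $H_-$.

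Let $D_t$ be the diagonal matrix with entries $1$ on $P$ and $e^t$ on $Q$. By (2.1) and (2.2), the path is $\Gamma(D_t\mathcal X,e^tD_t^{-1}\mathcal S)$. As $t\to-\infty$, we have
$$D_tW\to\pi_PW\oplus(W\cap R^Q),\qquad D_tx\to\pi_Px,\qquad e^tD_t^{-1}s\to\pi_Qs$$
for fixed $x\in\mathcal X$ and $s\in\mathcal S$. So the scaled instance tends to $I(F_-,H_-)$, and the continuity of $\Gamma$ gives the first limit.

Now define $D_t$ with $(B,N)$ in place of $(P,Q)$. Then $D_tx^*=x^*$ and $e^tD_t^{-1}s^*=s^*$, while $D_tW\to(W\cap R^B)\oplus\pi_NW$ as $t\to+\infty$. The scaled instance tends to $I(F_+,H_+)$, which gives the second limit.

If $B=P$ and the dimensions agree, then $W\cap R^B=\pi_BW$. So $W$ is the direct sum of its parts in $R^B$ and $R^N$, and the instance is $I(F_+,H_+)$ itself. □

Paths that leave a given equilibrium can be produced from zero-sum games on its two polytopes. The construction is a coordinate-free relative of those in [14, Section 5].

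**Lemma 3.3** *Let $E(F,H)$ be an equilibrium, with $F$ on $P$ and $H$ on $Q$. Let $\Phi$ be a bilinear form on $R^P\times R^Q$. Then*
$$\begin{aligned}
\mathcal X&=\{x:\ x_P\in\operatorname{aff}F,\ \ \Phi(x_P,\sigma)+x_Q^T\sigma=0\ \text{ for all }\sigma\in T_H\},\\
\mathcal S&=\{s:\ s_Q\in\operatorname{aff}H,\ \ \Phi(\xi,s_Q)-s_P^T\xi=0\ \text{ for all }\xi\in T_F\}
\end{aligned}$$
*form an instance whose path starts at $E(F,H)$.*

**Proof.** The direction spaces $W$ of $\mathcal X$ and $L$ of $\mathcal S$ have dimensions $\dim F+|Q|-\dim H=n-m$ and $\dim H+|P|-\dim F=m$. For $x\in W$ and $s\in L$ we have
$$x_P^Ts_P=\Phi(x_P,s_Q)=-x_Q^Ts_Q,$$
so $W=L^\perp$.

Also $\pi_P\mathcal X=\operatorname{aff}F$ and $\pi_Q\mathcal S=\operatorname{aff}H$, while $W\cap R^Q=T_H^\perp$ and $L\cap R^P=T_F^\perp$. The last two spaces contain vectors positive on $Q$ and on $P$. Hence $\mathcal X$ and $\mathcal S$ contain positive vectors, and $(P,Q)$ is the recession partition. Now apply Lemma 3.2. □

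## 4 Paths between equilibrium clusters

**Theorem 4.1** *Consider two distinct proper clusters, the first with basis $P$ and type $(\alpha,\beta)$, the second with basis $B$ and type $(\alpha',\beta')$. Let $p=|P\setminus B|$ and $q=|B\setminus P|$. Some path leads from the first cluster to the second if and only if*
$$\alpha'-\alpha+p\ \le\ \min\{\alpha',\ n-m-1-\alpha,\ (q-1)_+\}+\min\{\beta',\ m-1-\beta,\ (p-1)_+\}.\tag{4.1}$$

By (2.3), the left side also equals $\beta'-\beta+q$, so the condition is symmetric.

**Proof.** Let $Q$ and $N$ be the complements of $P$ and $B$.

*Necessity.* Take an instance with such a path, and put
$$i=\dim(W\cap R^{B\setminus P}),\qquad j=\dim(L\cap R^{P\setminus B}).$$
By Lemma 3.2, the space $W\cap R^B$ has dimension $\alpha'$. It contains no nonzero nonnegative vector, because $F_+$ is bounded. Hence $i\le\alpha'$ and $i\le(q-1)_+$. The space $W\cap R^Q$ has dimension $n-m-\alpha$ and does contain such a vector, so $i\le n-m-1-\alpha$. Thus $i$ is at most the first minimum in (4.1). By symmetry, $j$ is at most the second.

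The space $\pi_P(W\cap R^B)$ has dimension $\alpha'-i$. It lies in the kernel of $\pi_{P\setminus B}$ on $\pi_PW$, and that kernel has dimension $\alpha-(p-j)$. Therefore $\alpha'-\alpha+p\le i+j$.

*Sufficiency.* Let $i$ and $j$ be the two minima in (4.1), and put
$$r=i+j-(\alpha'-\alpha+p)\ge0,\qquad g=\alpha-p+j,\qquad g'=\beta-q+i .$$
Then $g-r=\alpha'-i\ge0$ and $g'-r=\beta'-j\ge0$. By (2.3), the bounds $j\le m-1-\beta$ and $i\le n-m-1-\alpha$ give $g+1\le|P\cap B|$ and $g'+1\le|Q\cap N|$. So we can choose subspaces
$$K_1\subset R^{P\cap B},\quad K_2\subset R^{P\setminus B},\quad K_1'\subset R^{Q\cap N},\quad K_2'\subset R^{B\setminus P}$$
of dimensions $g+1$, $p-j$, $g'+1$ and $q-i$, each containing the vector $\mathbf 1$ of its ambient space. A subspace on an empty index set is zero.

Write $\langle\xi\rangle$ for the sum of the coordinates of $\xi$. Let $F$ and $H$ consist of the nonnegative vectors with coordinate sum $1$ in $K_1\oplus K_2$ and in $K_1'\oplus K_2'$. They have dimensions $\alpha$ and $\beta$.

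Since $r\le\min\{g,g'\}$, there is a bilinear form $\Phi_0$ of rank $r$ on $K_1\times K_1'$ with $\Phi_0(\mathbf 1,\cdot)=0$ and $\Phi_0(\cdot,\mathbf 1)=0$. Apply Lemma 3.3 to a bilinear extension of
$$\Phi(\xi,\sigma)=\Phi_0(\xi_1,\sigma_1)+\langle\xi_2\rangle\langle\sigma_1\rangle-\langle\xi_1\rangle\langle\sigma_2\rangle .$$

A vector $x\in R^B$ with parts $\xi_1\in R^{P\cap B}$ and $\eta\in R^{B\setminus P}$ lies in $\mathcal X$ exactly when $\xi_1\in K_1$, $\langle\xi_1\rangle=1$, and the linear function
$$\sigma\mapsto\Phi_0(\xi_1,\sigma_1)+(\eta-\mathbf 1)^T\sigma_2$$
vanishes on $T_H$. This function always vanishes at $(\mathbf 1,0)$, which together with $T_H$ spans $K_1'\oplus K_2'$. So the last condition says that $\Phi_0(\xi_1,\cdot)=0$ and $\eta-\mathbf 1\perp K_2'$.

Hence $\mathcal X\cap R^B$ has dimension $(g-r)+i=\alpha'$ and contains a point positive on $B$. The same computation shows that $\mathcal S\cap R^N$ contains a point positive on $N$. Thus $B$ is the optimal basis, and the path ends in the second cluster by Lemma 3.2. □

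Join one proper cluster to another by an arc if a path leads from the first to the second.

**Corollary 4.2** *Clusters of type $(0,0)$ have no outgoing arcs, and clusters of type $(n-m-1,m-1)$ have no incoming arcs. If $2\le m\le n-2$, all other proper clusters can be reached from each other. In that case $h$ is not the gradient of a $C^1$ function for any Riemannian metric.*

**Proof.** If $(\alpha,\beta)=(0,0)$ or $(\alpha',\beta')=(n-m-1,m-1)$, the two forms of (4.1) force $p=q=0$ and then $\alpha'=\alpha$. This proves the first statement.

By (4.1), the following arcs exist whenever both types are proper. Deleting any $p\ge1$ indices from the basis leads from type $(\alpha,\beta)$ to type $(\alpha-1,\beta+p-1)$. Adding any $q\ge1$ indices leads to type $(\alpha+q-1,\beta-1)$.

Let $2\le m\le n-2$. Single deletions and additions lead from every proper type other than $(0,0)$ to $(1,0)$ or $(0,1)$. Deleting and adding pairs of indices connects all clusters of these two types. Finally, a cluster of type $(\alpha,\beta)$ with $\beta\le m-2$ is reached from one of type $(0,\beta+1)$, which is reached from one of type $(1,0)$. The case $\alpha\le n-m-2$ is symmetric. This proves the second statement.

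If $h$ were a gradient, the potential would be constant on each cluster and strictly monotone along each nonconstant path. The cycle of arcs just found rules this out. □

We have $h(M)=[M,[M,\lfloor M\mathbf 1\rceil]]$. With a constant matrix in place of $\lfloor M\mathbf 1\rceil$, this would be one of Brockett's gradient flows [5]. Corollary 4.2 shows that this property is lost here.

## 5 Chains of equilibria and their lengths

A cycle of clusters need not come from a chain, because a path may arrive at one point of a cluster while the next path leaves from another. We now construct a quantity that decreases along chains.

For a word $w=w_1\cdots w_k$ in the letters $0$ and $1$, let
$$\psi(w)=\sum_{i=1}^k2^{-i}w_i+2^{-k-1}.$$
For all words $w,w',w''$ we have
$$\psi(w0w')<\psi(w)<\psi(w1w'').\tag{5.1}$$

**Lemma 5.1** *Let $M_k=E(F_k,H_k)$, $k=1,\dots,K$, be a chain with bases $B_k$. There are words $u_k$ with $\psi(u_1)>\dots>\psi(u_K)$ such that $u_k$ has length $|B_k|$, begins with $0$, and contains exactly $\dim F_k$ ones.*

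**Proof.** We sort the indices of $B_k$ by age into an ordered list of nonempty classes. The list for $B_1$ has a single class. To pass from $B_k$ to $B_{k+1}$, intersect every class with $B_{k+1}$, append the class $B_{k+1}\setminus B_k$, and discard the empty classes.

Fix $k$ and write $F=F_k$. Let $C_1,\dots,C_r$ be the classes of $B_k$, and put $U_j=C_1\cup\dots\cup C_j$. If $k<K$, write $\tilde F=F_{k+1}$ and regard it as a subset of $R^n$. By Lemmas 3.1 and 3.2, we may rescale the coordinates so that
$$\pi_{B_k}\tilde F\subset F.\tag{5.2}$$

We claim that for each $j$ there are positive numbers $\omega_i$, $i\in U_j$, with
$$\sum_{i\in U_j}\omega_ix_i=1\quad\text{on }F.\tag{5.3}$$
For $U_r=B_k$, this holds because $F$ is bounded. By (5.2), a relation (5.3) passes to $\tilde F$ with $U_j\cap B_{k+1}$ in place of $U_j$. So the claim follows by induction on $k$.

Put $d_j=\dim\pi_{U_j}F$, $d_0=0$ and $r_j=d_j-d_{j-1}$. By (5.3), the fibers of the projection from $\pi_{U_j}F$ to $\pi_{U_{j-1}}F$ lie in hyperplanes of $R^{C_j}$. Thus $0\le r_j\le|C_j|-1$. Let $u_k$ be the concatenation of the blocks
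$$0\,1^{r_j}\,0^{|C_j|-1-r_j},\qquad j=1,\dots,r .$$
It has the required length, first letter and number of ones.

It remains to compare $u_{k+1}$ with $u_k$. Let $\tilde d_j=\dim\pi_{U_j}\tilde F$, so that $\tilde d_j\le d_j$ by (5.2). We use the following observation.

$(*)$ If $\tilde d_j=d_j$, then every affine function of $x_{U_j}$ that vanishes on $\tilde F$ also vanishes on $F$.

In particular, $\tilde d_j=d_j$ implies $U_j\subset B_{k+1}$, since no coordinate in $B_k$ vanishes identically on $F$.

Suppose first that $\tilde d_j=d_j$ for all $j$. Then all the old classes and their blocks are unchanged. There must be a new class, since otherwise the path would be constant by Lemma 3.2. So $u_{k+1}=u_k0w$ for some word $w$, and (5.1) applies.

Otherwise, let $j$ be the first index with $\tilde d_j<d_j$. The first $j-1$ classes and blocks are unchanged. We show that $C_j$ meets $B_{k+1}$. If it does not, the function $1-\sum_{i\in U_{j-1}}\omega_ix_i$ from (5.3) vanishes on $\tilde F$. By $(*)$ it vanishes on $F$. But on $F$ it equals $\sum_{i\in C_j}\omega_ix_i$, which is positive at some point.

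So the $j$th class survives, and its block now has $\tilde r=\tilde d_j-d_{j-1}<r_j$ ones. Hence $u_k$ and $u_{k+1}$ share a prefix consisting of the first $j-1$ blocks followed by $0\,1^{\tilde r}$. After this prefix, $u_k$ continues with $1$, while $u_{k+1}$ ends or continues with $0$. Again (5.1) applies. □

To construct long chains we use series-parallel networks. A *network* is a single index, or a parallel composition $\tau_1\parallel\tau_2$, or a series composition $\tau_1\cdot\tau_2$, of two networks on disjoint index sets. The order of the two operands is irrelevant.

The space $X(\tau)$ of *flows* and the *value* $x(\tau)$ of a flow are defined recursively.

- On a single index, a flow is a real number, which is its own value.
- On $\tau_1\parallel\tau_2$, a flow is any pair of flows, and their values add.
- On $\tau_1\cdot\tau_2$, a flow is a pair of flows of equal value, and this is its value.

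The nonnegative flows of value $1$ form a standard polytope $F(\tau)$. Its dimension is the number of parallel compositions in $\tau$.

Let $\bar\tau$ be obtained from $\tau$ by exchanging the two operations. For a vector $s$ on the indices of $\tau$ and a number $\lambda$,
$$s^Tx=\lambda\,x(\tau)\ \text{ for all }x\in X(\tau)\quad\Longleftrightarrow\quad s\in X(\bar\tau)\ \text{ and }\ s(\bar\tau)=\lambda .\tag{5.4}$$
This follows by induction. For a parallel composition, the left side must hold for both parts with the same $\lambda$. For a series composition, it holds exactly when it holds for the two parts with constants whose sum is $\lambda$.

If the index sets of $\tau$ and $\rho$ partition $[n]$, we write $[\tau,\rho]$ for the equilibrium $E(F(\tau),F(\rho))$.

**Lemma 5.2** *Let $\tau$ contain a subnetwork $\nu\parallel\kappa$, and let $\rho$ contain a subnetwork $\delta$. Obtain $\tau'$ by replacing $\nu\parallel\kappa$ with $\nu$, and obtain $\rho'$ by replacing $\delta$ with $\delta\cdot\bar\kappa$. Then a path leads from $[\tau,\rho]$ to $[\tau',\rho']$. By symmetry, a path also leads from $[\rho,\tau]$ to $[\rho',\tau']$.*

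**Proof.** Apply Lemma 3.3 to a bilinear extension of $\Phi(\xi,\sigma)=\xi(\kappa)\,\sigma(\delta)$. Let $B$ and $N$ be the index sets of $\tau'$ and $\rho'$.

For $x\in R^B$ we have $\Phi(x_P,\cdot)=0$ and $x_Q=0$ whenever $x_P\in\operatorname{aff}F(\tau)$. Hence $\mathcal X\cap R^B=\operatorname{aff}F(\tau')$.

A vector $s\in R^N$ lies in $\mathcal S$ exactly when $s_Q\in\operatorname{aff}F(\rho)$ and
$$s_\kappa^T\xi_\kappa=s(\delta)\,\xi(\kappa)\quad\text{for all }\xi\in T_{F(\tau)} .$$
Here $\xi_\kappa$ ranges over all of $X(\kappa)$, because any flow on $\kappa$ can be offset by a flow of opposite value on $\nu$. By (5.4), the condition says that $s_\kappa$ is a flow on $\bar\kappa$ of value $s(\delta)$. Hence $\mathcal S\cap R^N=\operatorname{aff}F(\rho')$.

These two spaces contain points positive on $B$ and on $N$. So $B$ is the optimal basis, and Lemma 3.2 completes the proof. □

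We attach a shape of network to each word. The empty word gives a single index. The words $1w$ and $0w$ give a new index composed with the network of $w$, in parallel and in series respectively. A pair of words $(u,v)$ of total length $n-2$ thus describes equilibria $[\tau,\rho]$, one for each way of labeling the indices. Their type is the pair of the numbers of ones in $u$ and in $v$.

Write $(u,v)\Rightarrow(u',v')$ if every equilibrium described by $(u,v)$ equals, or is joined by a chain to, one described by $(u',v')$. This relation is transitive. Let $\bar w$ denote the word $w$ with its letters complemented.

**Lemma 5.3** *Suppose that $\hat u1u$ and $\hat u0u'$ have the same number of zeros and the same number of ones, and that the same is true of $\hat v1v$ and $\hat v0v'$. Then*
$$(\hat u1u,\ \hat v1v)\Rightarrow(\hat u0u',\ \hat v0v').$$

**Proof.** Apply Lemma 5.2 with $\delta$ the innermost index of the receiving network. For all words $y,z,w$, this gives
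$$(y1w,\,z)\Rightarrow(y,\,z0\bar w),\qquad (y,\,z1w)\Rightarrow(y0\bar w,\,z).\tag{5.5}$$
These moves act on suffixes, so they remain valid when prefixes are added to both words. By (5.1), each of them decreases $\psi$ of the first word. They preserve the two numbers
$$k=\#\{\text{ones in the first word}\}+\#\{\text{zeros in the second word}\},$$
$$l=\#\{\text{zeros in the first word}\}+\#\{\text{ones in the second word}\}.$$

There are finitely many pairs with given $k$ and $l$. A move can be applied to every pair that contains a one. So every such pair can be moved to $(0^l,0^k)$. Likewise, every pair that contains a zero is the result of a move. So every such pair can be reached from $(1^k,1^l)$.

By the hypothesis, $u'$ has one more one and one fewer zero than $u$, and the same holds for $v'$ and $v$. Hence $(u,v)$ and $(u',v')$ have the same $k$ and $l$. It therefore suffices to show
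$$(\hat u\,1\,0^l,\ \hat v\,1\,0^k)\Rightarrow(\hat u\,0\,1^k,\ \hat v\,0\,1^l).$$

The two networks on the left end in subnetworks $i\parallel\kappa$ and $j\parallel\kappa'$. Here $i$ and $j$ are indices, and $\kappa$ and $\kappa'$ have the shapes $0^l$ and $0^k$. Two applications of Lemma 5.2 transform these subnetworks as follows:
$$(i\parallel\kappa,\ \ j\parallel\kappa')\ \to\ \big(i,\ \ (j\cdot\bar\kappa)\parallel\kappa'\big)\ \to\ (i\cdot\bar\kappa',\ \ j\cdot\bar\kappa).$$
The last pair has the shapes $01^k$ and $01^l$, as required. □

**Theorem 5.4** *For every proper type $(\alpha,\beta)$, the largest number of equilibria of this type in a chain in $G(n,m)$ is exactly*
$$\min\left\{\binom{|B|-1}{\alpha},\ \binom{|N|-1}{\beta}\right\},$$
*where $|B|$ and $|N|$ are given by (2.3).*

**Proof.** By Lemma 5.1, the members of this type carry distinct words of length $|B|$ that begin with $0$ and contain $\alpha$ ones. There are $\binom{|B|-1}{\alpha}$ such words. The second upper bound follows by symmetry.

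For the converse, list all words of length $|B|-1$ with $\alpha$ ones in decreasing lexicographic order as $u_1,u_2,\dots$. List all words of length $|N|-1$ with $\beta$ ones in the same way as $v_1,v_2,\dots$. Each pair $(u_i,v_i)$ describes equilibria of type $(\alpha,\beta)$ in $G(n,m)$. Lemma 5.3 gives $(u_i,v_i)\Rightarrow(u_{i+1},v_{i+1})$, by a chain with at least two steps, until one of the lists is exhausted. Concatenating these chains proves the theorem. □

**Corollary 5.5** *No equilibrium occurs twice in a chain. The largest number $D(n,m)$ of members of a chain satisfies*
$$n^{-2}\binom{n-2}{m-1}^{1/2}\ \le\ D(n,m)\ \le\ m(n-m)\binom{n-2}{m-1}^{1/2}.$$

**Proof.** By (2.3) and Vandermonde's identity,
$$\binom{|B|-1}{\alpha}\binom{|N|-1}{|N|-1-\beta}\le\binom{n-2}{n-m-1}=\binom{n-2}{m-1}.$$
So the minimum in Theorem 5.4 is at most the square root of the right side. There are $m(n-m)$ proper types, which gives the upper bound. A repeated equilibrium would produce arbitrarily long chains, so there is none.

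For the lower bound, take $\alpha=\lfloor(n-m-1)/2\rfloor$ and $\beta=\lfloor(m-1)/2\rfloor$, and put $k=\alpha+\beta$. Both binomial coefficients in Theorem 5.4 are at least $\binom k\alpha$. We use the standard estimate
$$\binom k\alpha\le\frac{k^k}{\alpha^\alpha\beta^\beta}\le(k+1)\binom k\alpha,\tag{5.6}$$
both as stated and with $k,\alpha,\beta$ doubled. It gives
$$\binom{n-2}{m-1}\le n^2\binom{2k}{2\alpha}\le n^2(k+1)^2\binom k\alpha^2\le n^4\binom k\alpha^2 .\qquad\square$$

Thus the exponential rate of the longest chain is half the binary entropy of $m/n$, for every ratio $m/n$.

## 6 The number of turns of a single path

Section 5 concerns exact connections. A single path may keep turning without coming close to any equilibrium, so it needs a separate argument.

Fix an instance and an optimal pair $(x^*,s^*)$. The *gaps* of $x\in\mathcal X$ and $s\in\mathcal S$ are $x^Ts^*$ and $s^Tx^*$. Their sum is $x^Ts$. Following [3], define for $g\ge0$
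$$f_l(g)=\max\{x_l:\ x\in\mathcal X,\ x\ge0,\ x^Ts^*\le g\},\qquad \hat f_l(g)=\max\{s_l:\ s\in\mathcal S,\ s\ge0,\ s^Tx^*\le g\}.$$
These functions are finite, concave, nondecreasing and piecewise linear. They satisfy
$$g/n\le f_l(g)\hat f_l(g)\le2g .\tag{6.1}$$
The upper bound holds because $x_ls_l\le x^Ts$. The lower bound comes from the point of the central path with $x_ls_l=g/n$.

**Definition 6.1** ([3]) *The* **straight line complexity** *$\mathrm{SLC}_\eta(f)$ is the least number of pieces of a continuous piecewise linear function lying between $\eta f$ and $f$ on $[0,\infty)$.*

**Theorem 6.2** *Let $\theta=6n^2$. For every instance and every $k\in[n]$,*
$$\mathrm{SLC}_{1/(1+\theta)}(f_k)=O\Big(n^2\binom nm^{1/2}\Big),$$
*with an absolute constant.*

**Proof.** Write $f=f_k$.

*Step 1: choice of supporting lines.* A *contact* is a pair $(g,\lambda)$, where $g\ge0$ and $\lambda$ is a supergradient of $f$ at $g$. At $g=0$ we allow every $\lambda\ge f'(0+)$. The line of a contact is $\ell(\gamma)=a+\lambda\gamma$, where $a=f(g)-\lambda g\ge0$, and it satisfies $\ell\ge f$. The contacts form a continuous curve. We traverse it so that $g$ decreases and $\lambda$ increases.

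Let $(g_0,\lambda_0)$ consist of the left endpoint and the slope of the unbounded piece of $f$. Given $(g_i,\lambda_i)$, stop if $g_i=0$ or $f(0)\ge a_i/\theta$. Otherwise let $(g_{i+1},\lambda_{i+1})$ be the first later contact with
$$f(g_{i+1})\le a_i/\theta,\qquad \lambda_{i+1}\ge\theta f(g_i)/g_i .\tag{6.2}$$
Such a contact exists, since both inequalities hold at $g=0$ for large $\lambda$. By continuity, one of the two holds with equality.

For $g\le g_i$, concavity gives $f(g)\ge gf(g_i)/g_i\ge\lambda_ig$. If the first inequality in (6.2) is tight, then $\ell_i\le(1+\theta)f$ on $[g_{i+1},g_i]$. If the second is tight, then $\lambda_{i+1}g\le\theta f(g)$ and $a_{i+1}\le f(g)$ on this interval, so $\ell_{i+1}\le(1+\theta)f$ there. If we stop at $i$, then $\ell_i\le(1+\theta)f$ on $[0,g_i]$. Finally, $\ell_0=f$ on $[g_0,\infty)$.

So once the process stops, the function $(1+\theta)^{-1}\min_i\ell_i$ lies between $f/(1+\theta)$ and $f$. It suffices to bound $K$ whenever the contacts $0,\dots,K+1$ exist.

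For $1\le i\le K$, the numbers $g_i$, $\lambda_i$ and $a_i$ are positive. Put
$$\gamma_i=a_i/\lambda_i,\qquad g_i^-=\min\{g_i,\gamma_i\},\qquad g_i^+=\max\{g_i,\gamma_i\}.$$
Since $f(g_i)=a_i+\lambda_ig_i$, (6.2) gives, for $1\le i<K$,
$$g_{i+1}^+\le\frac{f(g_{i+1})}{\lambda_{i+1}}\le\frac{a_ig_i}{\theta^2f(g_i)}\le\frac{g_i^-}{\theta^2}.\tag{6.3}$$

*Step 2: complementary vectors.* Let $x^i$ be a vertex solution of the program defining $f(g_i)$. It has at most $m+1$ nonzero coordinates.

The minimum of $x^Ts^*-x_k/\lambda_i$ over the nonnegative $x\in\mathcal X$ is $-\gamma_i$, because $\ell_i$ supports $f$. Let $r^i\ge0$ be the reduced cost vector of an optimal simplex basis for this problem. It has at most $n-m$ nonzero coordinates, and
$$(r^i)^Tx=x^Ts^*+\gamma_i-x_k/\lambda_i\qquad\text{for all }x\in\mathcal X .\tag{6.4}$$
At $x=x^i$ the right side equals $(x^i)^Ts^*-g_i\le0$. Hence $x^i$ has gap exactly $g_i$, and the supports of $x^i$ and $r^i$ are disjoint.

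Adding $1/\lambda_i$ to the $k$th coordinate of $r^i$ gives a nonnegative point of $\mathcal S$. By (6.4) at $x^*$, this point has gap $\gamma_i$. Therefore, for all $l$,
$$x^i_l\le f_l(g_i),\qquad r^i_l\le\hat f_l(\gamma_i).\tag{6.5}$$
For $1\le i<j\le K$, (6.2) and (6.4) yield
$$(r^i)^Tx^j\ge\gamma_i-\frac{f(g_j)}{\lambda_i}\ge\frac{\gamma_i}2,\qquad (r^j)^Tx^i\ge g_i-\frac{f(g_i)}{\lambda_j}\ge\frac{g_i}2 .\tag{6.6}$$

*Step 3: indices that separate two contacts.* For $1\le t<K$, call the index $l$ *primal on step $t$* if $f_l(g_{t+1}^+)\ge f_l(g_t^-)/(4n)$. Call it *dual on step $t$* if the same inequality holds for $\hat f_l$. It cannot be both. Otherwise (6.1) would give $2g_{t+1}^+\ge g_t^-/(16n^3)$, contrary to (6.3).

Let $i<j$. By (6.6), some $l$ has $r^i_lx^j_l\ge\gamma_i/(2n)$. By (6.5) and (6.1),
$$\hat f_l(\gamma_i)f_l(g_j)\ge\frac{\gamma_i}{2n}\ge\frac{\hat f_l(\gamma_i)f_l(\gamma_i)}{4n}.$$
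So $f_l(g_j)\ge f_l(\gamma_i)/(4n)$. By monotonicity, $l$ is primal on all the steps $i,\dots,j-1$. The second inequality of (6.6) similarly gives an index with $\hat f_l(\gamma_j)\ge\hat f_l(g_i)/(4n)$. We have proved:

(a) some $l\in\operatorname{supp}r^i\cap\operatorname{supp}x^j$ is primal on the steps $i,\dots,j-1$;

(b) some $l\in\operatorname{supp}x^i\cap\operatorname{supp}r^j$ is dual on the steps $i,\dots,j-1$.

*Step 4: disjoint primal and dual index sets.* For $2n<i<K$, let $B_i$ consist of the indices that are primal on step $i$, together with those that are primal on all the steps $i-2n,\dots,i-1$. Define $N_i$ in the same way with "dual".

If $l\in B_i\cap N_i$, then $l$ is of one kind on step $i$ and of the other kind on the preceding $2n$ steps. For a fixed $l$, two such values of $i$ differ by at least $2n$. Hence $B_i\cap N_i\neq\emptyset$ for at most $K/2+n$ values of $i$.

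At least $K/2-4n$ values remain. Some residue class modulo $2n$ contains a set $\mathcal I$ of at least $K/(4n)-2$ of them. For $i<j$ in $\mathcal I$, the index in (a) lies in $B_i\cap B_j$, and the index in (b) lies in $N_i\cap N_j$.

*Step 5: counting.* Form a random set $S\subset[n]$ by including each index independently with probability $p=m/n$. For $i\in\mathcal I$, let $\mathcal E_i$ be the event that $S$ contains $B_i\cap\operatorname{supp}x^i$ and misses $B_i\cap\operatorname{supp}r^i$. Define $\mathcal E_i'$ in the same way with $N_i$.

By (a), the events $\mathcal E_i$ are pairwise disjoint. By (b), so are the events $\mathcal E'_i$. Since $B_i$ and $N_i$ are disjoint, the bounds on the supports and (5.6) give
$$\Pr(\mathcal E_i)\Pr(\mathcal E_i')\ \ge\ p^{m+1}(1-p)^{n-m}\ \ge\ (n+1)^{-2}\binom nm^{-1}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i\in\mathcal I}\sqrt{\Pr(\mathcal E_i)\Pr(\mathcal E_i')}\le1 .$$
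Thus $|\mathcal I|\le(n+1)\binom nm^{1/2}$, and $K\le4n(n+1)\binom nm^{1/2}+8n$. □

The main theorem of [3] concerns a primal-dual interior point method whose iterations are strongly polynomial. The method starts from a feasible pair in an $\ell_2$-neighborhood of the central path of small fixed radius. For every $\eta\in(0,1]$, it finds exact optimal solutions within
$$O\Big(\sqrt n\,\log(n/\eta)\sum_{k=1}^n\mathrm{SLC}_\eta(f_k)\Big)$$
iterations. Theorem 6.2 now gives the following.

**Corollary 6.3** *On every instance, and from every such starting point, the method of [3] finds exact primal and dual optimal solutions within*
$$O\Big(n^{3.5}\log n\,\binom nm^{1/2}\Big)\le 2^{n/2}\,n^{O(1)}$$
*iterations.*

By the examples of [4], the base $\sqrt2$ cannot be lowered for methods that follow the central path by line segments in the neighborhoods considered there.

## 7 Conclusions

Section 4 gives the complete graph of connections between the proper clusters. For $2\le m\le n-2$ this graph has one large strongly connected component. Consequently the basis partition does not come from a gradient structure for this flow.

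Section 5 shows that an order is nevertheless present at the level of individual equilibria. Two binary words, one primal and one dual, decrease along every chain. They are the only restriction on how often a type can recur, and they give the square-root law for all $m$ and $n$.

Section 6 proves the corresponding upper bound for every single instance. It matches the known exponential lower bound when $n=2m$, and therefore as a function of $n$. We have not shown that the chains of Section 5 can be approximated by single paths. For a fixed ratio $m/n\neq1/2$, the exponential rate is therefore proved to be sharp for chains, while for single paths it is proved only as an upper bound.

## References

[1] I. Adler and R. D. C. Monteiro, "Limiting behavior of the affine scaling continuous trajectories for linear programming problems", *Mathematical Programming* 50 (1991) 29–51.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

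[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than Simplex", *Proceedings of FOCS* (2022); full version arXiv:2206.08810.

[4] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial", *Proceedings of STOC* (2022).

[5] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", *Linear Algebra and its Applications* 146 (1991) 79–91.

[6] D. Dorfman, H. Kaplan and U. Zwick, "A faster deterministic exponential time algorithm for energy games and mean payoff games", *Proceedings of ICALP* (2019).

[7] A. J. Goldman and A. W. Tucker, "Theory of linear programming", in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[8] A. Kozachinskiy, "Polyhedral value iteration for discounted games and energy games", *Proceedings of SODA* (2021).

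[9] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[10] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II", *Mathematical Programming* 52 (1991) 527–553.

[11] Zs. Tuza, "Inequalities for two set systems with prescribed intersections", *Graphs and Combinatorics* 3 (1987) 75–80.

[12] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43 (1991) 441–466.

[13] G. Zhao, "Representing the space of linear programs as the Grassmann manifold", *Mathematical Programming* 121 (2010) 353–386.

[14] G. Zhao, "Basis partition of the space of linear programs through a differential equation", manuscript, National University of Singapore, 2008.

[15] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390 (2026).
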